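# Correlation Robust Set Cover: A Characterization of the Correlation Gap

Claude

*Autonomous unpublished manuscript*

## Abstract

The correlation gap measures how much an expected cost can rise when independent binary demands are replaced by the worst joint distribution with the same marginals. Agrawal, Ding, Saberi and Ye gave a sufficient condition for a small gap, and showed that the gap of set cover can be polynomially large. We characterize the set systems for which it is small.

Let $\kappa$ be the largest correlation gap of a set system over all nonnegative set costs and all marginals. We show that $\Omega(\sqrt u/\log 2u)\le\kappa\le O(u)$, where $u$ is the least number such that unions of $k$ sets have VC-dimension at most $uk$ for every $k$. We also show that $\kappa$ equals, up to a factor $O(\log 2\kappa)$, the worst loss of the best *static* policy, which buys some sets in advance and pays separately for each remaining demand. Neither comparison depends on the number of elements or sets. As a consequence, the gap is constant for pseudo-disks and for half-spaces in $\mathbb R^3$, and unbounded for half-spaces in $\mathbb R^4$. For every fractional covering problem with $m$ resources, the comparison with static policies holds up to a factor $O(\log\log m)$.

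## 1 Introduction

Many planning problems require a decision $x$ before a random set $S\subseteq V$ of demands is revealed. Often the probability $p_i$ of each demand can be estimated, but the dependence between demands cannot. The correlation robust model guards against every possible dependence by solving

$$\min_x\ g(x),\qquad g(x)=\max\big\{\mathbb E_{\mathcal D}[f(x,S)]\ :\ \Pr\nolimits_{\mathcal D}[i\in S]=p_i\ \text{ for all } i\in V\big\}.\tag{1}$$

Agrawal, Ding, Saberi and Ye [2] asked how much is lost by assuming instead that the demands are independent. They introduced the *correlation gap* and bounded it for costs that admit cross-monotone, summable cost sharing. Summability was later removed [3].

For set cover this approach gives little, because even vertex cover has no cross-monotone scheme with constant budget balance [13]. Moreover, [2] constructs a set system on $n$ elements with gap $\Omega(\sqrt n\log\log n/\log n)$. This leaves two questions. Which set systems allow correlations to be ignored? And when they do, what is the reason?

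For packing constraints, Chekuri, Vondrák and Zenklusen [7] answered the second question: the correlation gap, taken over all weights, equals the performance of the best contention resolution scheme. For covering, the closest results concern online and universal algorithms. Grandoni et al. [10] obtained an $O(\log mn)$-competitive universal solution for $m$ sets under i.i.d. demands. Gupta, Kehne and Levin [11] obtained the same ratio online, from samples, for non-identical distributions. These bounds depend on the size of the system and do not identify the systems with a small gap.

We answer both questions for set cover. As in [7], we fix the combinatorial structure and take the worst case over costs and marginals. Our results are the following.

- *A combinatorial characterization:* A class of set systems has bounded correlation gap if and only if its $k$-fold unions have VC-dimension $O(k)$. In general the gap lies between $\Omega(\sqrt u/\log 2u)$ and $O(u)$, and each end is attained up to the logarithm.

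- *Static policies explain the gap:* A static policy has the same expected cost under every joint distribution with the given marginals. A good static policy therefore certifies a small gap. We prove the converse: if the gap is at most $\kappa$ for all costs, then for all costs some static policy pays $O(\kappa\log 2\kappa)$ times the expected offline optimum under independence.

- *Algorithms:* An $\alpha$-approximation for deterministic set cover yields a static policy with ratio $O(\alpha u)$ from two samples, and one with ratio $O(\alpha+\kappa\log 2\kappa)$ from the marginals. For disks, and for half-spaces in $\mathbb R^3$, the two-stage robust problem has a constant-factor approximation whenever first-stage costs do not exceed second-stage costs.

- *Other covering problems:* For every fractional covering problem with $m$ resources, the correlation gap and the loss of static policies, both taken over all costs, agree up to a factor $O(\log\log m)$.

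The quantifier over costs is necessary: for one fixed cost vector the converse is false (Example 3). We do not know whether the factors $\log 2\kappa$ and $\log\log m$ are needed.

Section 2 gives the definitions and three examples. Section 3 states the main theorems and their consequences, and Section 4 proves them. Section 5 treats fractional covering problems.

## 2 Correlation Gap

A *covering problem* has a finite set $V$ of $n$ demands and $m$ resources. Demand $i$ is served by the purchase vectors in a set $X_i\subseteq\mathbb R_+^m$. We consider two kinds.

- In *set cover*, the resources are the members of a family $\mathcal S$ of sets with union $V$. Purchases are integral, and $x\in X_i$ if $x$ buys a set containing $i$.
- In a *fractional covering problem*, each $X_i$ is a nonempty polyhedron that is closed under increasing coordinates.

For costs $w\in\mathbb R_+^m$, let $f_w(S)$ be the least cost $w\cdot x$ of a purchase that serves all of $S$. A *sample* from $p$ is a random set $R$ containing each $i$ independently with probability $p_i$. Write $\mathcal I(w,p)=\mathbb E f_w(R)$. Let $\mathcal L(w,p)$ be the maximum of $\mathbb E f_w(S)$ over all distributions with marginals $p$.

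A *static policy* buys $x$ in advance. It also fixes, for each $i$, a purchase $y_i$ with $x+y_i\in X_i$, and pays for $y_i$ whenever $i$ appears. Its expected cost is $w\cdot x+\sum_i p_i\,w\cdot y_i$, whatever the correlations. Let $\mathcal P(w,p)$ be the least such cost. Clearly $\mathcal I\le\mathcal L\le\mathcal P$. The *correlation gap* and the *static gap* of the problem are

$$\kappa=\sup_{w,p}\frac{\mathcal L(w,p)}{\mathcal I(w,p)},\qquad \pi=\sup_{w,p}\frac{\mathcal P(w,p)}{\mathcal I(w,p)},$$

where $0/0$ is read as $1$. Thus $1\le\kappa\le\pi$.

In set cover, let $z_i$ be the cost of the cheapest set containing $i$. A static policy is then a subfamily $H$, and its expected cost is $w(H)+\operatorname{rent}_p(H)$, where

$$\operatorname{rent}_p(H)=\sum_{i\notin\bigcup H}p_iz_i .$$

The *trace* of a set $A$ on $W\subseteq V$ is $A\cap W$. A family *shatters* $W$ if every subset of $W$ is a trace, and its VC-dimension is the largest size of a shattered set. Let $\mathcal S^k$ consist of the unions of at most $k$ members of $\mathcal S$, including the empty union. Define the *union dimension*

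$$u=\max_{k\ge1}\frac{\operatorname{VC}(\mathcal S^k)}{k}.$$

Then $1\le u\le n$.

We use one standard estimate. Suppose each of $Y_1,\dots,Y_K$ is a sum of independent $[0,1]$-valued variables and has mean at most $t$. Then, by Jensen's inequality,

$$\mathbb E\max_jY_j\le\ln\sum_j\mathbb E e^{Y_j}\le\ln K+2t.\tag{2}$$

**Example 1.** (*Gap $\Omega(u)$*) This is the set cover example of [2] with longer blocks. Split $V$ into $s\ge2$ blocks of $s^2$ elements. Let $\mathcal S$ consist of the sets with exactly one element in each block. Each such set is shattered, and $k$ of them cover at most $ks$ elements, so $u=s$.

Take unit costs and $p_i=1/s$. Then $f_w(S)$ is the largest intersection of $S$ with a block. A uniformly random block gives $\mathcal L\ge s^2$, while (2) gives $\mathcal I\le3s$. Hence $\kappa\ge u/3$. ∎

**Example 2.** (*Gap $O(\sqrt u)$*) Let $\mathcal S$ contain all subsets of $V$, so $u=n$. Fix any costs and marginals, and put $M=\lceil\sqrt n\rceil$. Buy an optimal cover of $B=\{i:p_i\ge1/M\}$. Splitting $B$ randomly into $M$ parts shows that this costs at most $M\mathcal I$.

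For a threshold $\theta$, let $\mu\le M$ be the total probability of the elements outside $B$ with $z_i>\theta$. A sample contains one of them with probability at least $1-e^{-\mu}\ge\mu/(1+M)$. Integrating over $\theta$ bounds the rent by $(1+M)\mathcal I$. Hence $\kappa\le\pi\le2M+1$. ∎

**Example 3.** (*A single cost vector is not enough*) Let $n=s^2$, and let $\mathcal S$ consist of all $s$-element sets, at unit cost. Then $f_w(S)=\lceil|S|/s\rceil$. With $\mu=\sum_ip_i$ we have $\mathcal L\le\min(1,\mu)+\mu/s$ and $\mathcal I\ge\max(1-e^{-\mu},\mu/s)$. So $\mathcal L\le3\mathcal I$ for every $p$.

At $p_i=1/s$, however, each purchased set saves at most its own cost in rent. Therefore $\mathcal P=s$, while $\mathcal I\le2$. ∎

## 3 Set systems with low correlation gap

Our main theorem compares the three parameters. All implied constants are absolute.

**Theorem 1.** *For every set system:*

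*(a)* $\ \dfrac{\sqrt u}{30\ln 2u}\le\kappa\le\pi\le578\,u$;

*(b)* $\ \kappa\le\pi\le O(\kappa\log2\kappa)$.

The upper bounds are constructive.

**Theorem 2.** *Suppose an algorithm covers every $S\subseteq V$ at cost at most $\alpha f_w(S)$.*

*(a) Buying its covers of two independent samples is a static policy of expected cost at most $578\,\alpha u\,\mathcal I(w,p)$.*

*(b) Given a bound $\bar u\ge u$ and $O(\bar u\log(2\alpha\bar u))$ samples, one can find a static policy of expected cost $O(\alpha+\kappa\log2\bar u)\,\mathcal I(w,p)$. This takes two calls to the algorithm and polynomial additional time.*

If $p$ is known, the cost of a static policy can be evaluated exactly. We can then try all powers of two up to $2n$ for $\bar u$ and keep the best policy. By Theorem 1(a), this gives ratio $O(\alpha+\kappa\log2\kappa)$. In particular, the greedy algorithm [8] gives ratio $O(\log n+\kappa\log2\kappa)$ in polynomial time on every explicitly given set system.

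We describe some consequences before turning to the proofs.

### 3.1 Two-stage stochastic set cover

A set $A$ costs $w^I_A$ before the demands are revealed and $w^{II}_A\ge w^I_A$ afterwards. For a first-stage subfamily $x$, let $p^x$ be $p$ with the entries covered by $x$ set to zero. The robust objective (1) is

$$g(x)=w^I(x)+\mathcal L(w^{II},p^x).$$

Let $x_I$ minimize the same expression with $\mathcal I$ in place of $\mathcal L$. As observed in [2], $g(x_I)\le\kappa\min_xg(x)$. The union dimension also gives a lower bound on this loss.

**Corollary 1.** *On every set system there are costs $w^I\le w^{II}$ and marginals for which $g(x_I)\ge\Omega(\sqrt u/\log2u)\min_xg(x)$. Hence, for any class of set systems, the following are equivalent:*

1. *The correlation gap is bounded.*
2. *The static gap is bounded.*
3. *The decision $x_I$ is within a fixed constant factor of the robust optimum, for all costs and marginals.*
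4. *$\operatorname{VC}(\mathcal S^k)=O(k)$, uniformly over the class.*

The first sentence is proved in Appendix B. The equivalences then follow from Theorem 1.

The robust problem also reduces to a deterministic one. Let $h(x)=w^I(x)+\operatorname{rent}_p(x)$, with the rent computed from $w^{II}$. Minimizing $h$ is a prize-collecting set cover problem.

**Corollary 2.** *If $w^I\le w^{II}$, a $\beta$-approximate minimizer of $h$ is an $O(\beta\kappa\log2\kappa)$-approximate solution of the robust problem.*

*Proof.* We always have $g\le h$. Let $x^*$ minimize $g$, and let $H$ be an optimal static policy for $(w^{II},p^{x^*})$. Buying $H$ in the first stage gives

$$h(x^*\cup H)\le w^I(x^*)+\mathcal P(w^{II},p^{x^*})\le\pi\,g(x^*).$$

Now apply Theorem 1(b). ∎

### 3.2 Geometric set cover

An *$\varepsilon$-net* for $W\subseteq V$ is a subset of $W$ that meets every set containing at least $\varepsilon|W|$ elements of $W$. The next observation underlies known lower bounds for nets, as in [15].

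**Lemma 1.** *If every $W\subseteq V$ has an $\varepsilon$-net of size at most $\tau/\varepsilon$ for each $\varepsilon\in[1/(2n),1/2]$, then $u\le4\tau$.*

*Proof.* Let $\mathcal S^k$ shatter $W$, with $|W|=uk$. Let $N$ be a $1/(2k)$-net of size at most $2\tau k$. The set $W\setminus N$ is a union of at most $k$ traces. Each of them avoids $N$, so each has fewer than $u/2$ elements. Hence $|N|\ge uk/2$. ∎

**Corollary 3.** *For covering $n$ points by ranges with arbitrary nonnegative costs, both $\kappa$ and $\pi$ are:*

- *$O(1)$ for disks and pseudo-disks in the plane, and for half-spaces in $\mathbb R^3$;*
- *$O(\log\log n)$ for axis-parallel rectangles;*
- *$O(d\log n)$ for ranges of VC-dimension $d$.*

*For half-spaces in $\mathbb R^4$, there are arbitrarily large instances with $\kappa=\Omega(\sqrt{\log n}/\log\log n)$.*

*Proof.* The first families have nets of size $O(1/\varepsilon)$ [14, 16]. Rectangles have nets of size $O(\varepsilon^{-1}\log\log\varepsilon^{-1})$ [4]. VC-dimension $d$ gives $\operatorname{VC}(\mathcal S^k)=O(dk\log2k)$ [5]. In $\mathbb R^4$, the proof of [9, Theorem 1] constructs $\Theta(k\log k)$ points shattered by unions of $k$ half-spaces, so $u=\Omega(\log n)$. Apply Lemma 1 and Theorem 1(a). ∎

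For disks and for half-spaces in $\mathbb R^3$, the weighted set cover LP can be rounded with constant loss [6]. This gives $\beta=O(1)$ in Corollary 2: solve the prize-collecting LP, and cover the elements that are at least half covered. So the two-stage robust problem has a polynomial-time constant-factor approximation for these ranges.

### 3.3 Bounded frequency and totally unimodular systems

Giving weight $1/(\varepsilon|W|)$ to each element of $W$ is a fractional $\varepsilon$-net of value $1/\varepsilon$. If each element lies in at most $\varphi$ sets, greedy rounding [8] loses a factor of at most $1+\ln\varphi$. Lemma 1 then gives $\kappa\le\pi=O(\log2\varphi)$, although the integrality gap of set cover can be close to $\varphi$.

If the incidence matrix is totally unimodular, rounding loses nothing, and $\kappa\le\pi=O(1)$.

## 4 Proof of Theorems 1 and 2

The proof has three parts. Example 3 shows that a large static gap can only be turned into a large correlation gap by changing the costs. Lemma 2 does this when all marginals are multiples of $1/K$, at a loss of $\ln K$. It also gives the lower bound in terms of $u$ (Lemma 3).

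Next, a sampling argument gives the upper bound $O(u)$ (Lemma 5). Finally, the same argument lets us replace arbitrary marginals by empirical frequencies from $K=\operatorname{poly}(u)$ samples. Since $u=\operatorname{poly}(\kappa)$, the loss $\ln K$ becomes $O(\log2\kappa)$.

The first lemma holds for both kinds of covering problem. For $v\in\mathbb R_+^m$, put $\operatorname{val}_i(v)=\min_{x\in X_i}v\cdot x$.

**Lemma 2.** *Suppose every $p_i$ is a multiple of $1/K$. Let $v_i\in\mathbb R_+^m$ satisfy $v_i\le w$ for all $i$, and $\sum_ip_iv_i\le tw$. Then*

$$\sum_ip_i\operatorname{val}_i(v_i)\le(\ln K+2t)\,\kappa\,\mathcal I(w,p).$$

*Proof.* Independently for each $i$, choose a uniformly random set of $Kp_i$ colors from $\{1,\dots,K\}$. Let $S_j$ be the set of demands that receive color $j$. Define new costs

$$w'_r=\max_{j\le K}\ \sum_{i\in S_j}v_i(r).$$

If $x$ serves all of $S_j$, then

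$$w'\cdot x\ge\sum_{i\in S_j}v_i\cdot x\ge\sum_{i\in S_j}\operatorname{val}_i(v_i).$$

For every coloring, the uniform distribution on $S_1,\dots,S_K$ has marginals $p$. Therefore

$$\sum_ip_i\operatorname{val}_i(v_i)\le\mathcal L(w',p)\le\kappa\,\mathcal I(w',p).$$

By (2), $\mathbb E w'_r\le(\ln K+2t)w_r$. This also holds when $w_r=0$, since then $w'_r=0$.

Now draw a sample $R$ independently of the coloring, and let $x(R)$ be optimal for $R$ under the old costs. Averaging over the coloring gives

$$\mathbb E\,\mathcal I(w',p)\le\mathbb E[w'\cdot x(R)]\le(\ln K+2t)\,\mathcal I(w,p).\tag{3}$$

Combining the last two displays proves the lemma. ∎

For the rest of this section we consider set cover. Suppose the marginals are multiples of $1/K$ and $0\le\zeta_i\le z_i$. Taking $v_i(A)=\zeta_i\mathbf 1[i\in A]$ in Lemma 2 gives

$$\sum_{i\in A}p_i\zeta_i\le t\,w_A\ \text{ for all }A\quad\Longrightarrow\quad\sum_ip_i\zeta_i\le(\ln K+2t)\,\kappa\,\mathcal I(w,p).\tag{4}$$

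**Lemma 3.** *If $u\ge300$, then $\kappa\ge\sqrt u/(30\ln u)$.*

*Proof.* Let $\mathcal S^k$ shatter $W$, with $|W|=uk$. Put $K=\lceil\sqrt u/\ln u\rceil\ge3$ and $t=\ln K$. Set $p_i=1/K$ on $W$ and $p_i=0$ elsewhere, and let

$$w_A=\max\Big\{1,\ \frac{|A\cap W|}{Kt}\Big\}.$$

Applying (4) with $\zeta_i=1$ gives $|W|/K\le3t\kappa\,\mathcal I(w,p)$.

To bound $\mathcal I(w,p)$, note that every nonempty $T\subseteq W$ is a union of at most $k$ traces on $W$. So $T$ contains a trace with at least $|T|/k$ elements. Starting from a sample $R$, remove such a trace $\lceil2kt\rceil$ times, or until nothing is left. At most $|R|/K^2$ elements remain.

The removed traces are disjoint, so their sets cost at most $\lceil2kt\rceil+|R|/(Kt)$ in total. Each remaining singleton is itself a trace, of cost $1$. Since $\mathbb E|R|=|W|/K$,

$$\mathcal I(w,p)\le3kt+\frac{2|W|}{K^2t}.$$

We have $t\le\ln u$, $u/K^2\le\ln^2u$ and $u/K\ge\frac12\sqrt u\ln u$. Hence

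$$\kappa\ge\frac{|W|/K}{3t\,\mathcal I(w,p)}\ge\frac{u/K}{9t^2+6u/K^2}\ge\frac{\sqrt u}{30\ln u}.\qquad∎\tag{5}$$

The next lemma is a symmetrization bound in the style of Vapnik and Chervonenkis [17], in a form that lets the number of sets be random. It is proved in Appendix A. We write $p(E)=\sum_{i\in E}p_i$.

**Lemma 4.** *Let $R_1,\dots,R_K$ be independent samples from $p$, and let $\hat p_i$ be the fraction of them that contain $i$. Let $U$ be a union of $k$ members of $\mathcal S$, where the members and $k$ may depend on the samples and on independent randomness. For every fixed $E\subseteq V$ and integer $j\ge1$,*

$$\mathbb E\,p(E\setminus U)\le2\,\mathbb E\,\hat p(E\setminus U)+\frac{2(1+uj)}K\,\mathbb Ek+4\Pr[R_1\cap E\ne\emptyset]+5\cdot2^{-j}p(E).$$

To handle costs, let $V_\ell=\{i:2^\ell\le z_i<2^{\ell+1}\}$ for $\ell\in\mathbb Z$. Elements with $z_i=0$ pay no rent and can be ignored. For a subfamily $H$, let $k_\ell(H)$ count its sets of cost at least $2^\ell$, and let $U_\ell(H)$ be their union. Only these sets can meet $V_\ell$, and

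$$\sum_\ell2^\ell k_\ell(H)\le2w(H).\tag{6}$$

The following lemma adapts to costs an argument of Aden-Ali, Høgsgaard, Larsen and Zhivotovskiy [1], who showed that two independently trained classifiers rarely err on the same point. Buying a solution for sampled demands goes back to boosted sampling [12].

**Lemma 5.** *Let $C(R)$ be any cover of $R$, possibly randomized. Let $H_0$ be the union of two independent copies of $C(R)$. Then*

$$\mathbb E\operatorname{rent}_p(H_0)\le576\,u\,\mathbb E\,w(C(R)).$$

*Proof.* Let $q_i$ be the probability that $C(R)$ leaves $i$ uncovered. The expected rent is $\sum_ip_iz_iq_i^2$. Fix $\ell$ and put $\bar k_\ell=\mathbb E\,k_\ell(C(R))$. For $j\ge0$, let

$$E_j=\{i\in V_\ell:\ 2^{-j-1}<q_i\le2^{-j}\}.$$

Apply Lemma 4 to $E_j$ with $K=1$, with $U=U_\ell(C(R))$, and with $j+5$ in place of $j$. The empirical term vanishes because $C(R)$ covers $R$. For the same reason, $\Pr[R\cap E_j\ne\emptyset]\le\bar k_\ell$. Thus

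$$2^{-j-1}p(E_j)\le\sum_{i\in E_j}p_iq_i\le\big(6+2u(j+5)\big)\bar k_\ell+2^{-j-2}p(E_j).$$

Since $u\ge1$, this gives $p(E_j)\le2^{j+3}(j+8)\,u\bar k_\ell$. Therefore

$$\sum_{i\in V_\ell}p_iq_i^2\le\sum_{j\ge0}4^{-j}p(E_j)\le8u\bar k_\ell\sum_{j\ge0}(j+8)2^{-j}=144\,u\bar k_\ell .$$

Multiply by $2^{\ell+1}$, sum over $\ell$, and use (6). ∎

*Proof of Theorem 2.* Write $F=\mathcal I(w,p)$. If $F=0$, the empty policy has cost zero, so assume $F>0$. Let $H_0$ consist of the algorithm's covers of two samples. By Lemma 5,

$$\mathbb E\,w(H_0)\le2\alpha F,\qquad\mathbb E\operatorname{rent}_p(H_0)\le576\,\alpha uF.\tag{7}$$

This proves (a).

For (b), put $j=\lceil\log_2(576\alpha\bar u)\rceil$ and $K=\lceil2\bar uj\rceil$. Draw $K$ further samples, with empirical frequencies $\hat p$. The *ratio* of a set $A$ of positive cost is

$$\frac1{w_A}\sum_{i\in A,\ i\text{ uncovered}}\hat p_iz_i .$$

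Starting from $H_0$, repeatedly buy a set of largest ratio, as long as that ratio exceeds $\ln K$. Let $H_1$ be the family of new sets, and output $H=H_0\cup H_1$.

**Cost of the greedy step.** Put $G=\kappa\,\mathcal I(w,\hat p)$. The $\hat p_i$ are independent with means $p_i$, so a sample from $\hat p$ is, unconditionally, a sample from $p$. Hence $\mathbb EG=\kappa F$.

Consider a moment when all ratios are at most some $t\ge\ln K$. Apply (4) to $\hat p$, with $\zeta_i=z_i$ for uncovered elements and $\zeta_i=0$ otherwise. It shows that the current empirical rent $\rho$ satisfies $\rho\le3tG$. In particular, at termination,

$$\operatorname{rent}_{\hat p}(H)\le3G\ln K.\tag{8}$$

Before termination, the chosen set has ratio at least $\max\{1,\rho/(3G)\}$. So lowering the empirical rent from $\rho$ by $\Delta$ costs at most $\Delta\min\{1,3G/\rho\}$. With $Q=\operatorname{rent}_{\hat p}(H_0)$, we obtain

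$$w(H_1)\le\int_0^Q\min\{1,3G/\rho\}\,d\rho\le3G+3G\ln(1+Q/G),$$

where the right side is $0$ if $G=0$. This expression is jointly concave in $(G,Q)$, and $\mathbb EQ=\mathbb E\operatorname{rent}_p(H_0)$. By Jensen's inequality, (7) and $\kappa\ge1$,

$$\mathbb E\,w(H_1)\le3\kappa F\big(1+\ln(1+576\alpha\bar u)\big).\tag{9}$$

**The true rent.** Condition on $H_0$. For each $\ell$, apply Lemma 4 with $E=V_\ell\setminus\bigcup H_0$ and $U=U_\ell(H_1)$. Multiply by $2^{\ell+1}$ and sum over $\ell$. We use (6), together with

$$\sum_\ell2^{\ell+1}\mathbf 1[R\cap V_\ell\ne\emptyset]\le4\max_{i\in R}z_i\le4f_w(R).$$

After averaging over $H_0$, the result is

$$\mathbb E\operatorname{rent}_p(H)\le4\,\mathbb E\operatorname{rent}_{\hat p}(H)+\frac{8(1+uj)}K\,\mathbb E\,w(H_1)+16F+10\cdot2^{-j}\,\mathbb E\operatorname{rent}_p(H_0).$$

By the choice of $K$, the second term is at most $8\,\mathbb E\,w(H_1)$. By the choice of $j$ and (7), the last term is at most $10F$. Using (7)–(9), the expected cost of $H$ is at most

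$$2\alpha F+9\,\mathbb E\,w(H_1)+12\kappa F\ln K+26F=O\big(\alpha+\kappa\log(2\alpha\bar u)\big)F.$$

Finally, $\kappa\ln\alpha\le\alpha+\kappa\ln\kappa$, and $\kappa\le578\bar u$ by part (a) applied to optimal covers. So the ratio is $O(\alpha+\kappa\log2\bar u)$. ∎

*Proof of Theorem 1.* The lower bound in (a) follows from Lemma 3 when $u\ge300$, and from $\kappa\ge1$ otherwise. The upper bound in (a) is Theorem 2(a) with $\alpha=1$.

The lower bound also implies $\log2u=O(\log2\kappa)$. Part (b) is therefore Theorem 2(b) with $\alpha=1$ and $\bar u=u$. ∎

## 5 Fractional covering problems

We end with problems in which a demand may need many resources at once. They include the standard linear relaxations of Steiner forest, survivable network design and non-metric facility location. Lemma 2 still applies, and a number of samples logarithmic in $m$ takes the place of the union dimension.

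**Theorem 3.** *For every fractional covering problem with $m$ resources,*

$$\kappa\le\pi\le2\big(6+\ln\lceil3\ln2m\rceil\big)\,\kappa .$$

*Proof.* Fix $w$ and $p$. The value $\mathcal P(w,p)$ is the minimum of $w\cdot x+\sum_ip_i\,w\cdot y_i$ over $x,y_i\ge0$ and $\xi_i\in X_i$ with $\xi_i\le x+y_i$. Dualize the last constraints, using multipliers $p_iv_i$. Linear programming duality gives vectors $v_i\ge0$ such that

$$v_i\le w,\qquad\sum_ip_iv_i\le w,\qquad\sum_ip_i\operatorname{val}_i(v_i)=\mathcal P(w,p).$$

Draw $K=\lceil3\ln2m\rceil$ samples $R_1,\dots,R_K$, with empirical frequencies $\hat p$. Let $\mathcal G$ be the event that $\sum_i\hat p_iv_i\le3w$.

For a resource $r$ with $w_r>0$, the quantity $K\sum_i\hat p_iv_i(r)/w_r$ is a sum of independent $[0,1]$-valued terms, with mean at most $K$. Condition on $i\in R_s$ for one pair $(i,s)$. This fixes one term, which is at most $1$. By the Chernoff bound, the other terms exceed $2K$ with probability at most $e^{-K/3}\le1/(2m)$. Resources with $w_r=0$ carry no load.

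A union bound gives $\Pr[\mathcal G\mid i\in R_s]\ge1/2$, and so $\mathbb E[\hat p_i\mathbf 1_{\mathcal G}]\ge p_i/2$. On $\mathcal G$, Lemma 2 applies to $\hat p$ with $t=3$. Hence

$$\tfrac12\,\mathcal P(w,p)\le\mathbb E\Big[\mathbf 1_{\mathcal G}\sum_i\hat p_i\operatorname{val}_i(v_i)\Big]\le(\ln K+6)\,\kappa\,\mathbb E\,\mathcal I(w,\hat p)=(\ln K+6)\,\kappa\,\mathcal I(w,p).\qquad∎$$

## Appendix A. Proof of Lemma 4

Draw further independent samples $R'_1,\dots,R'_K$, with frequencies $\hat p'$. They are independent of $U$, so $\mathbb E\,\hat p'(E\setminus U)=\mathbb E\,p(E\setminus U)$.

Let $Z$ be the set of pairs $(i,s)$ such that $i\in E$ and $i$ lies in exactly one of $R_s$ and $R'_s$. Give such a pair score $1$ if $i\in R'_s$, and score $-2$ if $i\in R_s$. Conditioned on $Z$, the scores are independent and take both values with equal probability. Write $\sigma(M)$ for the total score of $M\subseteq Z$, and let $M_U=\{(i,s)\in Z:i\notin U\}$. Pairs with $i\in R_s\cap R'_s$ contribute negatively to the left side below, so

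$$K\big(\hat p'(E\setminus U)-2\hat p(E\setminus U)\big)\le\sigma(M_U).\tag{10}$$

Fix $Z\ne\emptyset$. For $h\ge0$, let $\mathcal T_h$ be the family of sets $M_{U'}$ with $U'\in\mathcal S^h$. A family of VC-dimension $d$ has at most $\sum_{a\le d}\binom Na$ traces on $N$ elements [18]. Therefore

$$|\mathcal T_h|\le\sum_{a\le uh}\binom{|Z|}a\le2^{juh}(1+2^{-j})^{|Z|}.$$

Since $\frac12\big(\frac32+\frac49\big)<1$, every fixed $M\subseteq Z$ satisfies $\mathbb E[(3/2)^{\sigma(M)}\mid Z]\le1$. Thus

$$Y=\sum_{h\ge0}\frac{2^{-h-1}}{|\mathcal T_h|}\sum_{M\in\mathcal T_h}(3/2)^{\sigma(M)}$$

has conditional expectation at most $1$, and $\mathbb E[\log_2Y\mid Z]\le0$. The term with $h=k$ and $M=M_U$ is at most $Y$. Taking logarithms gives

$$\sigma(M_U)\log_2\tfrac32\le\log_2Y+1+(1+uj)k+\frac{2^{-j}|Z|}{\ln2}.$$

If $Z=\emptyset$, then $\sigma(M_U)=0$. Using $1/\log_2\frac32<2$ and $1/\ln\frac32<\frac52$, we get

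$$\mathbb E\,\sigma(M_U)\le2\Pr[Z\ne\emptyset]+2(1+uj)\,\mathbb Ek+\tfrac52\cdot2^{-j}\,\mathbb E|Z|.$$

Finally, $\Pr[Z\ne\emptyset]\le2K\Pr[R_1\cap E\ne\emptyset]$ and $\mathbb E|Z|\le2Kp(E)$. Substitute these bounds into the expectation of (10) and divide by $K$. ∎

## Appendix B. The lower bound in Corollary 1

Put $\gamma=\sqrt u/(30\ln u)$. We may assume $u\ge300$ and $\gamma\ge2$, since otherwise $u$ is bounded and the claim is trivial.

Take $W$, $K$ and $p$ from the proof of Lemma 3. By (3) and (5), there is a partition $S_1,\dots,S_K$ of $W$ such that the costs $w^{II}_A=\max_j|A\cap S_j|$ satisfy

$$\mathcal I(w^{II},p)\le\frac{|W|}{\gamma K}.$$

Set $w^I_A=2|A\cap W|/(\gamma K)$. Then $w^I\le w^{II}$, because $\gamma\ge2$ and $w^{II}_A\ge|A\cap W|/K$.

Under independence, buying nothing in the first stage costs at most $|W|/(\gamma K)$. So $x_I$ spends at most this amount and covers at most half of $W$. Covering any $T\subseteq S_j$ in the second stage costs at least $|T|$. The uniform distribution on $S_1,\dots,S_K$ therefore gives

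$$g(x_I)\ge\frac{|W|}{2K}.$$

On the other hand, every singleton of $W$ is a trace. Buying one such set for each element in the first stage covers $W$ at cost $2|W|/(\gamma K)$. Hence $g(x_I)\ge(\gamma/4)\min_xg(x)$. ∎
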